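# A Modified Filter-type Algorithm for Nonlinear Systems: Global Convergence Theory without Bounded Iterates or a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Fletcher and Leyffer proved that their filter SQP method for nonlinear equations and inequalities stops at, or accumulates at, a point that is feasible, is a Kuhn–Tucker (KT) point of a feasibility problem, or violates a constraint qualification. They assume bounded iterates, second derivatives, bounded model Hessians and a supplementary condition on the predicted reduction. We modify the method, at the price of one extra convex subproblem per iteration, and assume only that the functions are continuously differentiable on $\mathbb R^n$ and that the linear constraints are consistent. The constraint violation then converges, and every accumulation point is feasible or a KT point. If the limiting violation is positive, the Newton step along a subsequence either does not exist or outgrows any given Hadamard-type bound. This holds even when there is no accumulation point, and the class of bounds is sharp. For semialgebraic systems the limiting violation lies in a finite set, and the iterates converge or tend to infinity. For almost all right-hand sides of such systems, a zero limit implies convergence to a solution.

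## 1 Introduction

Our subject is the system
$$c_i(x)\le 0,\qquad i=1,\dots,m,\quad x\in\mathbb R^n, \tag{1.1}$$
in which an equation appears as a pair of opposite inequalities. We write $a_i=\nabla c_i$, $A=[a_1,\dots,a_m]$, $c_i^+=\max(c_i,0)$ and
$$\theta(x)=\sum_i c_i^+(x),\qquad V(x)=\{i: c_i(x)>0\}.$$
Norms without a subscript are Euclidean. Newton's method takes a step that solves
$$c_i(x)+a_i(x)^Td\le0,\qquad i=1,\dots,m. \tag{1.2}$$
Let $N(x)$ be the least norm of a solution of (1.2). If there is none, we put $N(x)=\infty$ and call $x$ locally infeasible. A local method should either drive $\theta$ to zero or produce evidence of local infeasibility.

Fletcher and Leyffer [7] select a set $J\subset V(x)$ with complement $J^\perp$. They apply filter SQP [6, 8] to
$$\mathrm{NFP}(J):\qquad \text{minimize }\sum_{i\in J}c_i^+(x)\quad\text{subject to } c_i(x)\le0,\ i\in J^\perp,$$
revising $J$ as they go. A point $x$ is a KT point of NFP$(V(x))$ if
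$$\sum_{i\in V(x)}a_i(x)+\sum_{i:\,c_i(x)=0}\lambda_ia_i(x)=0\quad\text{for some }\lambda_i\ge0. \tag{1.3}$$
If $V(x)$ is not empty, this implies $N(x)=\infty$.

Theorem 1 of [7] has four hypotheses:

- all sampled points lie in a compact set;
- the $c_i$ are twice continuously differentiable;
- the model Hessians are bounded;
- a lower bound on the predicted reduction, proved for small trust regions, persists for large ones (the Supplementary Assumption).

It concludes that the method stops at a feasible or KT point, or that *some* accumulation point is feasible, is a KT point, or fails the Mangasarian–Fromovitz constraint qualification (MFCQ). Compactness can be forced by artificial bounds. However, such bounds may exclude every solution, and they may create new KT points.

We give a modified algorithm that needs none of these hypotheses beyond continuous first derivatives. The MFCQ alternative disappears, and the conclusion holds at every accumulation point. The main addition is a conclusion that keeps its meaning when the iterates are unbounded.

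Call $\varphi:[0,\infty)\to(0,\infty)$ a *growth function* if it is continuous and nondecreasing and
$$\int_0^\infty \frac{dt}{\varphi(t)}=\infty. \tag{1.4}$$
Examples are $1+t$ and $(1+t)\log(2+t)$. We prove that every infinite run satisfies
$$\theta(x^{(k)})\to0\qquad\text{or}\qquad \limsup_{k\to\infty}\frac{N(x^{(k)})}{\varphi(\|x^{(k)}\|)}=\infty\ \text{ for every growth function }\varphi. \tag{1.5}$$
No method can guarantee this for a $\varphi$ whose integral (1.4) is finite.

Several parts of this picture are known in other settings. For bounded iterates, Gonzaga, Karas and Vanti [9] obtain stationarity of all accumulation points of a filter method whose steps satisfy an efficiency condition. Gould, Leyffer and Toint [10] treat equations by a multidimensional filter with no constraint qualification, again for bounded iterates. Gould, Loh and Robinson [11] avoid a restoration phase by taking filter steps from a penalty model, an idea that we also use. The recent funnel method of [12] retains the MFCQ alternative.

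For methods that decrease a norm of $c^+$ monotonically, stationarity of accumulation points without a constraint qualification is classical; see [3, 5] and their references. The statements about unbounded sequences that we know of for those methods rely on uniform or Lipschitz continuity of the derivatives. Wei, Qi and Jiang [16] study smooth unconstrained descent without bounded iterates. Condition (1.4) comes from Hadamard's inverse function theorem [15] and from Zhong's form of Ekeland's principle [17].

We are not aware of an earlier proof of (1.5) for a filter method. Nor do we know of an earlier version of parts (i) and (iii) of Theorem 2 below for any method applied to (1.1) on an unbounded domain.

Section 2 shows by example that the algorithm of [7] has to be changed, and describes the changes. Section 3 contains the general theorem, Section 4 treats algebraic systems, and Section 5 discusses costs and limitations.

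As in [7], linear constraints are never violated. We denote their index set by $L$ and the polyhedron that they define by $P$.

## 2 A Modified SQP Filter-type Algorithm

For $x\in P$ and $J\subset V(x)$, the two objectives are
$$f=\sum_{i\in J}c_i^+(x),\qquad h=\sum_{i\in J^\perp}c_i^+(x),$$
so that $\theta=f+h$. The step of [7] comes from the subproblem
$$\mathrm{QP}(x,\rho,J):\quad \min_d\ \tfrac12d^TBd+\sum_{i\in J}(c_i+a_i^Td)\quad\text{s.t. } c_i+a_i^Td\le0\ (i\in J^\perp),\ \ \|d\|_\infty\le\rho .$$
All indices with $c_i+a_i^Td\le0$ are deleted from $J$ and the QP is solved again, until a set $J_+$ is reached from which nothing is deleted. We call the final $d$ the *QP step*.

The predicted reduction $\Delta q$ is $f$ minus the final QP value, and the next index set is $J\cap V(x+d)$. When $\Delta q\le0$, the step is accepted in particular if the new $h$ is at most $\beta$ times the current value and all values in the filter. In the following examples $\frac13\le\beta<1$, and the upper bound on $h$ is large.

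**Example 1** The MFCQ alternative can occur on a system that has solutions and has no infeasible KT point. Take
$$c_1=x^2(1-x),\qquad c_2=2-x-x^3,$$
whose solutions are $x\ge1$. We have $c_1'+c_2'=-6x^2+2x-1<0$, $c_1'(0)=0$ and $c_2'(0)=-1$. Hence (1.3) fails for all $x<1$.

Let $0<x\le\frac14$, $J=\{2\}$, $B=0$ and $\rho=1$. The QP step is $d=-c_1/c_1'$, and $\Delta q<0$. The new point is $x(1-2x)/(2-3x)\in(0,x/2]$, so $h$ is divided by at least 3. Every step is therefore accepted, and the iterates tend to $0$. This point is infeasible and is not a KT point, and (1.2) is consistent there.

**Example 2** Section 4 of [7] leaves open whether global QP solutions make the Supplementary Assumption unnecessary for the QP step above. They do not. Take
$$c_1=2x^2-1,\qquad c_2=(x^2+3)/4,\qquad c_3=y+y^2,$$
with $x=-1$, $0<y\le\frac12$, $J=\{1,2\}$, $B=2I$ and $\rho=3$.

The first QP gives $d_x=9/4$, and both indices are deleted. The second gives $d_x=2$ and $d_y=-c_3/(1+2y)$, so $\Delta q\le2-4<0$. The new point is $(1,\,y^2/(1+2y))$. The set $J$ is unchanged, and the new $h$ is $d_y^2\le y^2\le c_3/3$, so the step is accepted.

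By symmetry the process repeats, with accumulation points $(\pm1,0)$. Both are infeasible and satisfy MFCQ, and neither is a KT point.

We now describe the modified algorithm. Its parameters $\Lambda\ge1$, $\beta\in(0,1)$, $\sigma\in(0,\frac12]$ and $\gamma,u,\rho_{\min}>0$ are arbitrary and stay fixed.

The first change is a reference step. For $i\notin L$, let $w_i=1$ if $i\in J$ and $w_i=\Lambda$ otherwise. Put
$$l(d)=\sum_{i\notin L}w_i(c_i+a_i^Td)^+,\qquad \Phi=l(0)=f+\Lambda h .$$
Let $s$ solve the strictly convex problem
$$\text{minimize } l(d)+\tfrac12\|d\|^2\quad\text{subject to } x+d\in P. \tag{2.1}$$
This is the prox-linear step of composite optimization [5]. Define $D=l(0)-l(s)$. When $s\ne0$, also define
$$g=D/\|s\|,\qquad \alpha=\min(1,\rho/\|s\|).$$

A *trial step* is any $d$ with $\|d\|_\infty\le\rho$ and $x+d\in P$. We associate with it the number
$$p=\max\{\,g\|d\|,\ \|d\|^2,\ \alpha D\,\}, \tag{2.2}$$
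and call the step *adequate* if $l(0)-l(d)\ge2\sigma p$. The first term in (2.2) is modelled on the strong descent condition of [1].

The step $\alpha s$ is always adequate. Indeed $\|s\|^2\le D$ by Lemma 1 below, so $p=\alpha D$ for this step, and convexity gives $l(0)-l(\alpha s)\ge\alpha D$.

The index set proposed with a trial step is
$$J_\oplus=\{i\in V(x+d):\ i\in J\ \text{ or }\ c_i+a_i^Td>0\}.$$
For a QP step this is the set used in [7]. Let $(h_\oplus,f_\oplus)$ be the pair given by $x+d$ and $J_\oplus$.

The second change concerns the filter envelope. The pair $(h_\oplus,f_\oplus)$ is *acceptable to* $(h_j,f_j)$, where $h_j>0$, if
$$h_\oplus\le\beta h_j\quad\text{or}\quad f_\oplus\le f_j-\psi(h_j),\qquad\text{where }\ \psi(h)=\frac{\gamma}{\log(2+1/h)}. \tag{2.3}$$

The third change concerns the reduction test. A trial step is *f-type* if $\Lambda h\le\frac12\sigma p$, and *h-type* otherwise. It is *accepted* if all of the following hold:

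- $h_\oplus\le u$, and $(h_\oplus,f_\oplus)$ is acceptable to every filter entry;
- if the step is h-type, $(h_\oplus,f_\oplus)$ is also acceptable to $(h,f)$;
- the new value of $f$ satisfies
$$f_\oplus\le f+\Lambda h-\sigma p. \tag{2.4}$$

Since $h_\oplus$ is absent from (2.4), both $\theta$ and $\Phi$ may increase.

**Algorithm** Start with an empty filter, $x^{(1)}\in P$, and $J_1\subset V(x^{(1)})$ such that $h_1\le u$. Iteration $k$ is as follows.

1. Solve (2.1). If $s=0$ and $h=0$, stop.
2. If $s=0$ and $h>0$, take the *null step* $d=0$, with $p=0$ and $J_\oplus=V(x)$. Count it as h-type and go to 5.
3. Choose any $\rho\ge\rho_{\min}$.
4. Test finitely many trial steps, and go to 5 as soon as one is accepted. If none is accepted, halve $\rho$ and repeat this step. The radius may be halved only after an adequate step for that radius has been rejected.
5. If the step is h-type, enter $(h,f)$ in the filter. Set $x^{(k+1)}=x+d$ and $J_{k+1}=J_\oplus$.

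The intended use of step 4 is to try the QP step first. The step $\alpha s$ is then needed only if the QP is incompatible, or if its step is both rejected and inadequate. The theory places no condition on $B$ or on the accuracy of the QP solution.

An index $k$ denotes the values at iteration $k$, with $d^{(k)},p_k,\rho_k$ referring to the step taken. A null step has $h_\oplus=0$ and $f_\oplus=f+h$, so it also passes the acceptance tests. Every filter entry has $h_j>0$. We let $\tau_k>0$ be the minimum of $u$ and the values $h_j$ in the filter at the start of iteration $k$.

## 3 A Global Convergence Proof

The following hypothesis is in force from now on.

**Assumption** The functions $c_i$ are continuously differentiable on $\mathbb R^n$, and $P$ is not empty.

We begin by showing that $D$ controls the error in the KT conditions.

**Lemma 1** *Let $x\in P$, and let $J$ be any set of indices outside $L$. There is a vector $\lambda\ge0$, with $\lambda_i\le w_i$ for $i\notin L$, such that*
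$$A\lambda=-s,\qquad \lambda^Tc=l(s)+\|s\|^2=\Phi-\Gamma, \tag{3.1}$$
*where*
$$\Gamma=\sum_{i\in V(x)}(w_i-\lambda_i)c_i+\sum_{i\notin V(x)}\lambda_i|c_i|=D-\|s\|^2. \tag{3.2}$$
*Hence $0\le\Gamma\le D$ and $\|s\|\le\sqrt D$, and $g\ge\sqrt D$ if $s\neq0$. If $\theta>0$ and $N=N(x)<\infty$, then*
$$0<\|s\|\le N,\qquad N\sqrt D\ge\theta-D,\qquad g\ge\theta/N. \tag{3.3}$$

**Proof** The optimality conditions for (2.1) provide $\lambda$ within the stated bounds such that $s+A\lambda=0$. They also give $\lambda_i(c_i+a_i^Ts)=w_i(c_i+a_i^Ts)^+$ for $i\notin L$, and $\lambda_i(c_i+a_i^Ts)=0$ for $i\in L$. Summing gives $\lambda^Tc-\|s\|^2=l(s)$, from which (3.1) and (3.2) follow. Every term in the sums in (3.2) is nonnegative.

If $d$ solves (1.2), then $\lambda^Tc\le s^Td$. Therefore
$$N\|s\|\ge l(s)+\|s\|^2=\Phi-D+\|s\|^2.$$
Since $\Phi\ge\theta>0$, this proves the first two claims in (3.3). Using $D=g\|s\|$ and $\|s\|\le g$, it also gives
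$$\Phi\le\|s\|(N-\|s\|)+g\|s\|\le gN. \qquad\text{q.e.d.}$$

Next we give a sufficient condition for acceptance. Let
$$E=\sum_i|c_i(x+d)-c_i-a_i^Td|.$$
For trial steps, $E=o(\rho)$ as $\rho\to0$, uniformly for $x$ in a bounded set.

**Lemma 2** *Every trial step satisfies $h_\oplus\le E$ and $\theta(x+d)\le l(d)+E$. An adequate step at iteration $k$ is accepted if*
$$E\le\beta\min\{\tau_k,\ \sigma p/(2\Lambda)\}. \tag{3.4}$$
*Consequently step 4 terminates.*

**Proof** A constraint that is violated at $x+d$ and is not in $J_\oplus$ has $c_i+a_i^Td\le0$. This gives the first bound. The second holds because $w_i\ge1$.

For an adequate step, the second bound gives $f_\oplus\le f+\Lambda h-2\sigma p+E$, so (3.4) implies (2.4). Also $h_\oplus\le\beta\tau_k$, and for an h-type step $h_\oplus\le\beta\sigma p/(2\Lambda)<\beta h$. Thus the step is accepted.

Finally,
$$p\ge\alpha D=\min(D,g\rho), \tag{3.5}$$
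so (3.4) holds for all small $\rho$. q.e.d.

The usual filter lemma shows only that the entries $h_j$ tend to zero. We need them to be summable, and this is the purpose of the envelope (2.3). In the next three lemmas the run is infinite, and $H$ is the set of h-type iterations.

**Lemma 3** *For every $\eta>0$, $\sum_{k\in H}h_k^\eta<\infty$. Moreover $\sum_kp_k<\infty$ and $\sum_kh_k<\infty$, and $f_k$, $\theta_k$ and $\Phi_k$ have a common finite limit $\theta_\infty$.*

**Proof** By (2.4) and the definition of an f-type step,
$$f_{k+1}\le f_k-\tfrac12\sigma p_k+\begin{cases}\Lambda h_k,&k\in H,\\0,&k\notin H.\end{cases} \tag{3.6}$$
Partition $H$ into the sets
$$H_q=\{k\in H:\ \beta^{q+1}u<h_k\le\beta^qu\},\qquad q=0,1,\dots,$$
and put $\psi_q=\psi(\beta^{q+1}u)$. Then $1/\psi_q=O(q+1)$.

Suppose that $j<k$ both lie in $H_q$. The pair $(h_k,f_k)$ is acceptable to $(h_j,f_j)$, and $h_k>\beta h_j$. Hence $f_k\le f_j-\psi_q$. Since $f\ge0$, each $H_q$ is finite. Furthermore, if $F_K=\max_{k\le K}f_k$, then $H_q$ has at most $1+F_K/\psi_q$ members $k\le K$.

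Choose $Q$ so that $\Lambda u\sum_{q\ge Q}\beta^q/\psi_q\le\frac12$. Then (3.6) gives
$$F_K\le f_1+\Lambda\sum_{q<Q}\sum_{k\in H_q}h_k+\frac{\Lambda u}{1-\beta}+\tfrac12F_K .$$
Thus $F_K$ is bounded independently of $K$. It follows that $|H_q|=O(q+1)$, which proves the first claim.

Summing (3.6) now shows that $\sum p_k<\infty$. It also shows that $f_k$ converges, because $f_k\ge0$ and its increases are summable. For $k\notin H$ we have $h_k\le\sigma p_k/(2\Lambda)$, so $\sum h_k<\infty$. Hence $\theta_k$ and $\Phi_k$ have the same limit as $f_k$. q.e.d.

The next lemma shows that the filter cannot stall the iteration in a bounded region. As in [7, 8], we examine the iterations at which $\tau_k$ decreases.

**Lemma 4** *If the iterates are bounded, then $\liminf D_k=0$.*

**Proof** Suppose that $D_k\ge\delta^2$ for all large $k$, where $\delta>0$. Then these steps are not null, and $g_k\ge\delta$. Since $p_k\to0$, (3.5) shows that $\rho_k\to0$, and that $p_k\ge\delta\rho_k$ for large $k$.

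Eventually $\rho_k<\rho_{\min}$, so an adequate step was rejected at radius $2\rho_k$. That step had $p\ge2\delta\rho_k$ and $E=o(\rho_k)$. By Lemma 2 it had $E>\beta\tau_k$ for large $k$. Hence $\tau_k=o(\rho_k)$.

In particular $\tau_k\to0$, so $h_k<\tau_k$ for infinitely many $k\in H$. For large $k$ of this kind,
$$\tau_k>h_k>\frac{\sigma p_k}{2\Lambda}\ge\frac{\sigma\delta}{2\Lambda}\rho_k,$$
which is a contradiction. q.e.d.

We say that a run has *finite length* if $\sum\|d^{(k)}\|<\infty$.

**Lemma 5** *(a) Let $U$ be a ball centred at an accumulation point $x^\infty$. If $\sum_{k:\,x^{(k)}\in U}\|d^{(k)}\|<\infty$, then the run has finite length and converges to $x^\infty$.*

*(b) If the run has infinite length and $\varphi$ is a growth function, then $\varphi(\|x^{(k)}\|)\,g_k\to0$ on a subsequence of steps that are not null.*

**Proof** (a) Let $U$ have radius $2r$. Choose $K$ so that $\|x^{(K)}-x^\infty\|<r$ and the tail of the given sum from $K$ is less than $r$. By induction, all later iterates lie in $U$, and the claim follows.

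(b) Put $t_k=\|x^{(1)}\|+\sum_{j<k}\|d^{(j)}\|$. Then $\|x^{(k)}\|\le t_k$ and $t_k\to\infty$, so
$$\sum_k\frac{\|d^{(k)}\|}{\varphi(\|x^{(k)}\|)}\ge\sum_k\frac{t_{k+1}-t_k}{\varphi(t_k)}\ge\int_{t_1}^\infty\frac{dt}{\varphi(t)}=\infty .$$
On the other hand, the sum of $g_k\|d^{(k)}\|$ over steps that are not null is at most $\sum p_k<\infty$. Thus $\varphi(\|x^{(k)}\|)g_k$ cannot stay bounded away from zero on those steps. q.e.d.

We can now prove the main result.

**Theorem 1** *Let the $c_i$ be continuously differentiable on $\mathbb R^n$, and let $P\neq\emptyset$. Then the algorithm of Section 2 has one of the following outcomes.*

*(A) It stops at a solution of (1.1).*

*(B) It stops at an infeasible point $x$ that is a KT point of NFP$(V(x))$.*

*(C) The run is infinite and $\theta_k\to0$. Every accumulation point solves (1.1).*

*(D) The run is infinite and $\theta_k\to\theta_\infty\in(0,\infty)$. Every accumulation point $x^\infty$ is a KT point of NFP$(V(x^\infty))$. Whether or not such points exist, every growth function $\varphi$ satisfies*
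$$\limsup_{k\to\infty} N(x^{(k)})/\varphi(\|x^{(k)}\|)=\infty. \tag{3.7}$$

*In both (C) and (D), every growth function satisfies*
$$\liminf_{k\to\infty}\ \varphi(\|x^{(k)}\|)\sqrt{D_k}=0. \tag{3.8}$$

**Proof** If the algorithm stops, then $J=V(x)$ and $D=0$. Lemma 1 gives (1.3), so we have (A) or (B). Otherwise the run is infinite by Lemma 2, and $\theta_k$ converges by Lemma 3.

If the run has finite length, (3.8) follows from Lemma 4. If not, it follows from Lemma 5(b), since $\sqrt{D_k}\le g_k$.

When $\theta_\infty=0$ we have (C), so suppose that $\theta_\infty>0$. By (3.3), either $N(x^{(k)})=\infty$ or $N(x^{(k)})\sqrt{D_k}\ge\theta_k-D_k$. Hence (3.8) implies (3.7).

Let $x^\infty$ be an accumulation point. We claim that $D_k\to0$ on some subsequence that converges to $x^\infty$. If not, there are a ball $U$ about $x^\infty$ and a number $\delta>0$ such that $D_k\ge\delta^2$ for all large $k$ with $x^{(k)}\in U$. For these $k$,
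$$\|d^{(k)}\|\le p_k/g_k\le p_k/\delta.$$
By Lemmas 3 and 5(a), the whole sequence converges to $x^\infty$. Then $D_k\ge\delta^2$ for all large $k$, contrary to Lemma 4. This proves the claim.

On this subsequence, the multipliers of Lemma 1 satisfy $A\lambda\to0$ and $\Gamma\to0$. Since $h_k\to0$, every $i\in V(x^\infty)$ eventually lies in $J_k$. Hence $w_i=1$ and $\lambda_i\to1$ for such $i$. If $c_i(x^\infty)<0$, then $\lambda_i\to0$.

The remaining multipliers of nonlinear constraints lie in $[0,\Lambda]$, and we may assume that they converge. The contribution to $A\lambda$ of the linear constraints active at $x^\infty$ then converges too. Its limit lies in the cone generated by their normals, because that cone is closed. Thus (1.3) holds at $x^\infty$. q.e.d.

For a run that stops, we let $\theta_\infty$ be the final value of $\theta$, and we regard the run as converging to its last point.

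**Corollary 1** *Let $\varphi$ be a growth function.*

*(a) If $N(x)\le\varphi(\|x\|)$ at all infeasible $x\in P$, then $\theta_\infty=0$.*

*(b) If $N(x)\le\varphi(\|x\|)\theta(x)$ at all infeasible $x\in P$, then every run has finite length and converges to a solution of (1.1).*

**Proof** Either bound excludes (B), where $N=\infty$. Either bound also contradicts (3.7), because $\theta_k$ is bounded. So $\theta_\infty=0$. In case (b), (3.3) gives $\varphi(\|x^{(k)}\|)g_k\ge1$, and Lemma 5(b) shows that the length is finite. q.e.d.

**Corollary 2** *If all the $c_i$ are convex, then $\theta_\infty\le\Lambda\inf_P\theta$. In particular, $\theta_\infty=0$ if (1.1) has a solution, and $\theta_\infty=\inf_P\theta$ if $\Lambda=1$. If in addition some $y\in P$ satisfies all nonlinear constraints strictly, then the iterates converge to a solution.*

**Proof** For any $y\in P$, convexity and Lemma 1 give
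$$\Lambda\theta(y)\ge\lambda^Tc(y)\ge\lambda^Tc(x)-s^T(y-x)\ge\theta(x)-D-\sqrt D\,\|y-x\|.$$
Now use (3.8) with $\varphi(t)=1+t$, or use $D=0$ if the run stops.

Suppose that $c_i(y)\le-\epsilon<0$ for $i\notin L$. Then $d=\theta(y-x)/(\theta+\epsilon)$, with $\theta=\theta(x)$, solves (1.2). Hence Corollary 1(b) applies with $\varphi(t)=(1+\|y\|+t)/\epsilon$. q.e.d.

Condition (1.4) cannot be weakened. Suppose that $\varphi$ is positive, continuous and nondecreasing, but that the integral in (1.4) is finite. Consider the single constraint
$$c(x)=1+\int_x^\infty \frac{dt}{\varphi(|t|)}\le0,\qquad x\in\mathbb R.$$
Here $c$ is bounded, $c>1$ and $c'\neq0$, and $N(x)=\varphi(|x|)\theta(x)$. For this $\varphi$, no sequence of points has any of the outcomes (A)–(D).

## 4 Algebraic Systems

In this section the $c_i$ are also semialgebraic, as polynomials are. We use the following standard facts [4].

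- **(S1)** Sets defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** A semialgebraic function of one variable is $C^1$ outside a finite set. In a semialgebraic family of finite sets, the cardinalities are bounded.
- **(S4)** As $t\downarrow0$, a semialgebraic function $y(t)$ either vanishes identically or equals $\kappa t^a(1+o(1))$ with $\kappa\ne0$. In both cases $y'(t)=O(|y(t)|/t)$.

Our first tool is a variant of the theorem of Kurdyka, Orro and Simon [14] on generalized critical values. We weight each coordinate separately, so that multipliers can be included among the variables.

For $F:\mathbb R^M\to\mathbb R$, put $\omega(z)=\sum_j|z_j\,\partial_jF(z)|$. Let $K(F)$ be the set of finite limits of $F$ along sequences on which $\omega\to0$.

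**Lemma 6** *If $F$ is $C^1$ and semialgebraic, then $K(F)$ is finite.*

**Proof** Otherwise, by (S1), $K(F)$ contains a bounded open interval $I$. For each $\eta>0$, the set $\{F(z):\omega(z)<\eta\}$ is semialgebraic and dense in $I$. It therefore omits only finitely many points of $I$. At the remaining points $v\in I$, (S2) provides a semialgebraic map $z(\eta,v)$ with $F(z)=v$ and $\omega(z)<\eta$.

Call $v\in I$ regular if, near $v$, the map $z(\eta,\cdot)$ is defined and $C^1$, and each $z_j$ and $\partial z_j/\partial v$ has constant sign ($-$, $0$ or $+$). By (S1) and (S3), the number of points that are not regular is bounded independently of $\eta$. So there are a fixed $\ell>0$ and a semialgebraic function $v(\eta)$ such that $[v(\eta),v(\eta)+\ell]$ consists of regular points.

Integrating the derivative of $F(z(\eta,v))=v$ over this interval gives
$$\ell\le\eta\sum_j\left|\log\frac{z_j(\eta,v(\eta)+\ell)}{z_j(\eta,v(\eta))}\right|,$$
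where coordinates that vanish on the interval are omitted. By (S4), the right-hand side is $O(\eta\log(1/\eta))$. It tends to zero, which is a contradiction. q.e.d.

The second tool is a Łojasiewicz inequality for $\sqrt D$. We argue along a curve, in the manner of Kurdyka [13].

**Lemma 7** *Fix a set $J$ of indices outside $L$, a ball $U$ and $v\in\mathbb R$. There are $\kappa,\epsilon>0$ and $a\in[\frac12,1)$ such that*
$$\sqrt{D(x)}\ge\kappa|\Phi(x)-v|^a\qquad\text{whenever } x\in P\cap U \text{ and } |\Phi(x)-v|<\epsilon .$$

**Proof** If $\{x\in P\cap U:|\Phi(x)-v|=t\}$ is empty for all small $t>0$, there is nothing to prove. Otherwise it is nonempty for all small $t$. Let $y(t)$ be the infimum of $\sqrt D$ over this set. By (S4), the lemma holds unless $y(t)=O(t)$.

In that case, select semialgebraic curves $x(t)$ in this set and $\lambda(t)$ as in Lemma 1, with $\sqrt{D(x(t))}=O(t)$. For small $t$ they are $C^1$, and both $V(x(t))$ and the sign of $\Phi-v$ are constant. By (3.1), $\lambda^Tc=v\pm t-\Gamma$, where $\Gamma=O(t^2)$. Hence (S4) gives $(\lambda^Tc)'\to\pm1$.

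On the other hand,
$$(\lambda^Tc)'=(A\lambda)^Tx'+\sum_i\lambda_i'c_i .$$
We have $A\lambda=O(t)$, and (S4) applied to $x(t)-x(0+)$ gives $tx'\to0$. So the first term tends to zero.

For the sum, apply (S4) to $w_i-\lambda_i$ when $i\in V$, and to $\lambda_i$ otherwise. By (3.2), the sum is $O(\Gamma/t)=O(t)$. Thus $(\lambda^Tc)'\to0$, a contradiction. q.e.d.

**Theorem 2** *Let the $c_i$ be continuously differentiable and semialgebraic on $\mathbb R^n$, and let $P\ne\emptyset$.*

*(i) The value $\theta_\infty$ lies in a finite set that depends only on (1.1) and $\Lambda$.*

*(ii) Either $\|x^{(k)}\|\to\infty$, or the run has finite length and converges to a point $x^\infty$ that is feasible or a KT point of NFP$(V(x^\infty))$.*

*(iii) Keep $P$ fixed, and write the nonlinear constraints as $G_j(x)\le b_j$ or $G_j(x)=b_j$, $j=1,\dots,r$. There is a semialgebraic set $Z\subset\mathbb R^r$ of measure zero such that, for $b\notin Z$, every run with $\theta_\infty=0$ has finite length and converges to a solution.*

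**Proof** (i) By (3.8), there is a subsequence on which $(1+\|x^{(k)}\|)\sqrt{D_k}\to0$ and on which $J$ and $V=V(x^{(k)})$ are constant. If the run stops, repeat its last point. Define
$$F(x,\mu)=\sum_{i\in V}w_ic_i(x)+\sum_i\mu_ic_i(x).$$
Take $\mu_i=\lambda_i-w_i$ for $i\in V$, and $\mu_i=\lambda_i$ otherwise. By Lemma 1,
$$F=\Phi-\Gamma\to\theta_\infty,\qquad \omega\le\|x\|\,\|s\|+\Gamma\to0.$$
So $\theta_\infty\in K(F)$. There are finitely many choices of $J$ and $V$, and Lemma 6 applies to each.

(ii) Suppose that the run is infinite and has an accumulation point. Let $U$ be a ball centred there. Take the constants of Lemma 7 for $v=\theta_\infty$, common to all $J$. Put
$$e_k=f_k-\theta_\infty,\qquad \Psi(e)=\int_0^e|t|^{-a}\,dt.$$

For $k\in H$ we have $\|d^{(k)}\|\le\sqrt{p_k}=O(\sqrt{h_k})$. Also, by (3.6), $\Psi(e_k)$ increases by at most $2(\Lambda h_k)^{1-a}/(1-a)$. Both bounds are summable over $H$, by Lemma 3.

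For $k\notin H$, put $\delta_k=e_k-e_{k+1}$. Then $\delta_k\ge\frac12\sigma p_k\ge\Lambda h_k$ and $\delta_k>0$. The value $\Psi(e_k)$ decreases by at least
$$\pi_k=\delta_k(|e_k|+\delta_k)^{-a}.$$
Since $\Psi(e_k)$ is bounded and its increases are summable, $\sum_{k\notin H}\pi_k<\infty$.

Now let $k\notin H$ be large, with $x^{(k)}\in U$. There are two cases.

- If $|e_k|\ge2\delta_k$, then $|\Phi_k-\theta_\infty|=|e_k+\Lambda h_k|\ge(|e_k|+\delta_k)/3$. Lemma 7 gives $\|d^{(k)}\|\le p_k/\sqrt{D_k}=O(\pi_k)$.
- If $|e_k|<2\delta_k$, then $\|d^{(k)}\|\le\sqrt{p_k}=O(\delta_k^{1/2})=O(\delta_k^{1-a})=O(\pi_k)$.

Lemma 5(a) now gives finite length, and Theorem 1 identifies the limit.

(iii) For each $j$ define
$$F_j^b(x,z,\zeta)=G_j(x)+\sum_{q\ne j}z_q(G_q(x)-b_q)+\sum_{i\in L}\zeta_ic_i(x),$$
and let $Z_j=\{b:b_j\in K(F_j^b)\}$. This set is semialgebraic. Since $F_j^b$ does not involve $b_j$, Lemma 6 shows that $Z_j$ meets each line parallel to the $j$th axis in a finite set. Thus $Z=\bigcup_jZ_j$ has measure zero.

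Suppose that a run has $\theta_\infty=0$ and infinite length. We show that $b\in Z$. By Lemma 5(b), $(1+\|x\|)g\to0$ on a subsequence with $s\ne0$.

On this subsequence, let $y_j$ be the multiplier of $G_j-b_j$. For an equation, this is the difference of its two multipliers. Put $\nu=\max_j|y_j|$. By (3.1),
$$0<l(s)+\|s\|^2=\sum_jy_j(G_j-b_j)+\sum_{i\in L}\lambda_ic_i .$$
The positive terms on the right total at most $\nu\theta$. Hence $\nu>0$ and $l(s)+\|s\|^2\le\nu\theta$. Moreover, the absolute values of all terms on the right total at most $2\nu\theta$.

We claim that $\|s\|/\nu\le2g$. If $l(s)\le\Phi/2$, then $D\ge\theta/2$, so $\|s\|/\nu\le\theta/\|s\|\le2g$. If $l(s)>\Phi/2$, then $\nu>\frac12$, so $\|s\|/\nu\le2\|s\|\le2g$.

Pass to a subsequence on which $|y_j|=\nu$ for a fixed $j$. Take $z_q=y_q/y_j$ and $\zeta_i=\lambda_i/y_j$. Then
$$|F_j^b-b_j|\le\theta\to0,\qquad\omega\le2\|x\|g+2\theta\to0 .$$
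Thus $b\in Z_j$. So for $b\notin Z$, a run with $\theta_\infty=0$ has finite length, and its limit is a solution. q.e.d.

Parts (i) and (iii) together give a gap. For almost every $b$ there is a number $\theta_0>0$ such that every run, from any starting point in $P$, either converges to a solution or has $\theta_\infty\ge\theta_0$.

The exceptions in the theorem do occur. Consider the convex constraint $\sqrt{1+x^2}-x\le b$, which has no solutions and no KT points when $b\le0$. For $b=0$, Corollary 2 gives $\theta_\infty=0$, so the set $Z$ is needed. For every $b<0$, the outcome is (D) with unbounded iterates.

## 4 Discussion

The adequacy test admits the QP step in regular situations. Suppose that the eigenvalues of $B$ lie in $[1/M,M]$, and that the final QP multipliers of the nonlinear constraints $i\notin J_+$ do not exceed $w_i$. Then the QP step $d$ minimizes $l(d)+\frac12d^TBd$ over all trial steps. Comparison with $\alpha s/M$ gives
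$$l(0)-l(d)\ge(\alpha D+\|d\|^2)/(2M).$$
If $\alpha<1$, then $\|d\|\le\sqrt n\,\|\alpha s\|$. If $\alpha=1$, adding the variational inequalities for $d$ and $s$ gives $d^TBd\le d^TBs+s^Td$, and so $\|d\|\le(M+M^2)\|s\|$. Thus $g\|d\|\le C\alpha D$, where $C=\max(\sqrt n,M+M^2)$. The QP step is therefore adequate whenever $\sigma\le1/(4MC)$.

The wider envelope is compatible with rapid convergence to a regular solution. Suppose that an infinite run converges to a solution, that $N(x^{(k)})\le\kappa\theta_k$ for large $k$, and that $\alpha s$ is always tried first. We show that $\theta_{k+1}=o(\theta_k)$.

For large $k$ we have $\|s\|\le\kappa\theta_k\le\rho_{\min}$, $g_k\ge1/\kappa$, $l(s)\le\frac12\kappa^2\theta_k^2$ and $D_k\ge\theta_k/2$. Call $k$ good if $\tau_k\ge\sigma\theta_k/(4\Lambda)$. At a large good $k$, Lemma 2 shows that $s$ is accepted and that $\theta_{k+1}=o(\theta_k)$. Any new entry has $h_k>\sigma\theta_k/(4\Lambda)$, so $k+1$ is also good.

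It remains to find one large good $k$. This is immediate if $\tau_k$ is eventually constant. Otherwise take a large $k\in H$ with $h_k<\tau_k$, so that $\tau_k>\sigma p_k/(2\Lambda)$. If $\rho_k<\|s\|$, then $p\ge\rho_k/\kappa$ at both radii $\rho_k$ and $2\rho_k$. Lemma 2 would then have accepted the adequate step at $2\rho_k$. Hence $\rho_k\ge\|s\|$, so $p_k\ge D_k$ and $k$ is good.

The results have limitations. They concern the modified algorithm, and Examples 1 and 2 show that they are false for the original one. Problem (2.1) is assumed to be solved exactly at each iteration, and it is a subproblem of the $l_1$ type that [7] sought to avoid. Outside the convex case, (B) and (D) give only local evidence of infeasibility. We prove no rate of convergence to infeasible KT points. Second order correction steps are allowed as trial steps, and may be needed for fast convergence there. We have not tested the algorithm numerically.
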